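# Minimax Prediction Sets Under Semiparametric Nonignorable Missingness: One Order of Robustness per Relevant Instrument Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weighted conformal prediction for nonignorably missing responses relies on an estimated propensity score, and its coverage bound is linear in the estimation error. We determine how accurate that estimate has to be. In our model, the nonresponse odds are an unknown function of $d$ covariates times a parametric tilt in the response, and an instrument with $L$ levels is excluded from the odds. We assume a bounded response, densities bounded above and below, a complete-data law that is $\beta$-Hölder in the covariates, highest density sets with boundedly many components, and a rank condition on the instrument. For an exponential tilt with unknown slope and an independent pilot estimator with error $\eta$, the minimax rate for conditional undercoverage plus excess length is $n^{-\beta/(2\beta+d)}+\eta^{L}$. Second-order robustness is therefore optimal for a binary instrument, and every further level adds one order. Suppose next that the baseline odds are $s$-Hölder, the slope may vary smoothly with the covariates, and the pilot converges at a slow polynomial rate. Then the complete-data rate is attainable for $s$ above $\beta d/\{L(2\beta+d)\}$ and unattainable for $s$ below it. When $\beta\ge(L-1)d/2$, the corresponding threshold for root-$n$ estimation of marginal coverage is $d/(2L)$.

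**Key words and phrases:** Conditional coverage; Higher-order orthogonality; Minimax rate; Nonignorable missingness; Nonresponse instrument.

## 1. Introduction

A prediction set serves an individual well if it covers the response given that individual's covariates and is no longer than necessary. When responses are missing at random, the complete cases have the right conditional distribution, and both goals can be pursued without a propensity score. Under nonignorable missingness, the complete cases are distorted at every covariate value. Undoing the distortion requires knowledge of the missingness mechanism, which is often the hardest part of the problem to learn.

Yi, Zhang, Tang and Wang (2026) developed conformal prediction for this setting. They use the semiparametric propensity model of Kim and Yu (2011) and Shao and Wang (2016), identified by a nonresponse instrument, and they target the highest density set of Izbicki, Shimizu and Stern (2022). Their coverage bounds lose a term that is linear in the error of the estimated odds. Their results on conditional coverage and length are consistency statements, and they single out the reliance on the propensity score as a limitation. The model contains an unrestricted function of all covariates other than the instrument, so this error can decay very slowly. We ask how much of it a prediction set must inherit.

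The usual remedy reduces the error to second order. Doubly robust estimators with a nonresponse instrument were given by Miao and Tchetgen Tchetgen (2016) and Miao et al. (2024); see also Li, Ma and Zhao (2022). Prediction sets with second-order marginal coverage error were obtained by Yang, Kuchibhotla and Tchetgen Tchetgen (2024) under covariate shift, and by Lee, Dobriban and Tchetgen Tchetgen (2026) with a different kind of instrument, one that affects response but not the outcome. For several standard functionals, second order is optimal given black-box nuisance estimates (Balakrishnan, Kennedy and Wasserman, 2023). In Hölder classes, second-order remainders lead to the root-$n$ threshold $d/4$ of Robins et al. (2009) and to its conditional analogue (Kennedy et al., 2024).

Higher orders are available in other models. These include partially linear models with non-Gaussian noise (Mackey, Syrgkanis and Zadik, 2018; Jin, Mackey and Syrgkanis, 2025), parametric likelihoods (Waterman and Lindsay, 1996; Bonhomme, Jochmans and Weidner, 2024), and moment-condition models (Bonhomme et al., 2026). Bonhomme, Jochmans and Weidner also note that discrete outcomes limit the order their construction can reach. To our knowledge, neither the optimal order nor a minimax rate for conditional prediction has been determined in the nonresponse-instrument model.

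This paper makes three contributions, all under the boundedness, smoothness, rank and shape conditions of Section 3. Let the instrument have $L$ levels, let the tilt have $l$ unknown parameters, and put
$$m=L+1-l .$$
The lower bounds also need a nondegeneracy condition on the tilt, which the exponential tilt satisfies.

First, we show that the instrument does more than identify the tilt. Its $L$ calibration residuals can estimate the first $m-1$ powers of the error in the baseline odds, together with the error in the tilt. This turns any independent pilot with error $\eta$ into a prediction set whose conditional coverage and length have error of order $n^{-\beta/(2\beta+d)}+\eta^m$. The baseline odds need no smoothness.

Second, we prove that no procedure does better, even when the tilt parameter is constant. The minimax order of robustness is exactly $m$.

Third, we find the smoothness of the baseline odds at which a slow polynomial pilot stops costing anything in rate. For conditional prediction, with a tilt that is known or smoothly varying, the threshold is $\beta d/\{m(2\beta+d)\}$. For root-$n$ estimation of marginal coverage it is $d/(2m)$, provided $\beta\ge(m-1)d/2$. This is below $d/4$ whenever $m\ge3$.

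Section 2 presents the method, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials that follow.

## 2. Proposed Method

### 2.1 Setup and Motivation

Let $Y\in[0,1]$ be the response and let $X=(Z,U)$, with instrument $Z\in\{1,\dots,L\}$ and covariates $U\in[0,1]^d$. We observe $n$ independent copies of $(X,\delta,\delta Y)$, where
$$\mathbb P(\delta=1\mid X,Y)=\frac1{w\{Y;\theta(U)\}},\qquad w(y;\theta)=1+g\,q(y,\gamma),\qquad \theta=(g,\gamma). \tag{2.1}$$
The function $q$ is known, positive and infinitely differentiable on $[0,1]\times\mathbb R^l$. The baseline odds $g(u)$ and the tilt parameter $\gamma(u)$ are unknown. Constant $\gamma$ gives Model 2 of Yi et al. (2026), and $l=0$ means that the tilt is known. We assume $m=L+1-l\ge2$. For $q=e^{\gamma y}$ we have $m=L$.

Let $F_u$ be the law of $(Z,Y)$ given $U=u$, with density $f(z,y\mid u)$. For a signed measure $F$, write $F(z,y)=F(\{z\}\times[0,y])$ and $|F|_\infty=\sup_{z,y}|F(z,y)|$.

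Fix $\alpha\in(0,1)$. A highest prediction density (HPD) set at $x$ has the smallest Lebesgue measure, denoted $\ell^*(x)$, among sets with conditional coverage at least $1-\alpha$. We measure the quality of a set $A\subset[0,1]$ by
$$\mathcal L(A;x)=\{1-\alpha-\mathbb P(Y\in A\mid X=x)\}_++\{|A|-\ell^*(x)\}_+ . \tag{2.2}$$

To see the idea, suppose that $\gamma$ is known and that $\tilde g$ is a guess for $g$ at a given $u$. Let $\tilde w$ be the fitted weight, $\tilde\rho=1-1/\tilde w$, and $D=1-g/\tilde g$. Then
$$\frac{\tilde w(y)}{w(y)}=\frac1{1-D\tilde\rho(y)}=1+D\tilde\rho(y)+D^2\tilde\rho(y)^2+\cdots$$
for small $D$. The bias of inverse weighting is thus a combination of known functions of $y$, with coefficients that do not depend on $z$. Each level of $Z$ supplies one linear equation for these coefficients. We solve the equations treating $D,D^2,\dots$ as unrelated unknowns. The solution is linear in the data, so it can be averaged over subjects whose values of $D$ are entirely different.

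### 2.2 Instrument-Corrected Pseudo-Observations

Let $\mathbf 1_z$ be the $z$th unit vector of $\mathbb R^L$ and $\rho(y;\theta)=1-1/w(y;\theta)$. Define
$$\psi(y;\theta)=\big(\rho,\rho^2,\dots,\rho^{m-1},\ \rho\,\nabla_\gamma\log q(y,\gamma)^\top\big)^\top\in\mathbb R^L,\qquad G(F,\theta)=\int\mathbf 1_z\,\psi(y;\theta)^\top dF(z,y).$$
Let $M>1$ be the class constant of Section 3 and $\Theta=[1/M,M]\times[-M,M]^l$. Fix a smooth function $\varsigma$ with $\varsigma(a)=1$ for $|a|\ge1/(2M)$ and $\varsigma(a)=0$ for $|a|\le1/(4M)$. Put $G^\dagger=\varsigma(\det G)G^{-1}$, taken to be zero when $G$ is singular.

Given a working probability law $\tilde F$ and a working value $\tilde\theta=(\tilde g,\tilde\gamma)$, one observation yields
$$\begin{aligned}
\hat\lambda&=G(\tilde F,\tilde\theta)^\dagger\,\mathbf 1_Z\{\delta w(Y;\tilde\theta)-1\},\\
\xi&=\delta w(Y;\tilde\theta)\,\mathrm{Dirac}_{(Z,Y)}-\hat\lambda^\top\psi(\cdot\,;\tilde\theta)\,\tilde F,\qquad \zeta=\tilde\gamma-\hat\lambda_\gamma .
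\end{aligned}\tag{2.3}$$
Here $\hat\lambda_\gamma$ consists of the last $l$ coordinates of $\hat\lambda$. The signed measure $\xi$ is a pseudo-observation of $F_U$, and $\zeta$ is a pseudo-observation of $\gamma(U)$.

### 2.3 Localized Prediction

We regress the pseudo-observations on $U$, in the manner of Kennedy (2023), with the following *smoother of side $h$ and order $a$*.

Divide $[0,1]^d$ into cubes of side $h$. For a fold of $n'$ observations, put $k_h=\lfloor n'h^d/(2M)\rfloor$. In each cube, fit a polynomial of degree less than $a$ by least squares to the first $k_h$ observations that fall there. Set the fit to zero if the cube has fewer than $k_h$ observations. Do the same if the averaged Gram matrix of the monomials, in coordinates rescaled to the unit cube, has an eigenvalue below $c_0$. Here $2M^2c_0$ is the least eigenvalue of the Gram matrix under the uniform law. The fit at $u$ is a weighted sum with weights $|W_i(u)|\le C/k_h$.

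An *update* takes $(\tilde F_u,\tilde\gamma(u))$, a function $\tilde g(u)$, and a fresh fold. It proceeds in three steps.

1. Compute $(\xi_i,\zeta_i)$ from (2.3), using the working values at $U_i$.
2. Apply the smoother of side $h\asymp n^{-1/(2\beta+d)}$ and order $\beta$.
3. Clip the fitted tilt to $[-M,M]^l$. Replace the fitted $\check F_u(z,y)$ by $\sup_{y'\le y}\check F_u(z,y')_+$ and normalize to total mass one, using the uniform law if the mass is zero.

Given a final estimate $\widehat F_u$ and $x=(z,u)$, let $\widehat C(x)$ be a shortest union of at most $K$ closed intervals, with endpoints in $\{0,1/n,\dots,1\}$, such that
$$\widehat F_u(\{z\}\times\widehat C(x))\ge(1-\alpha)\widehat F_u(z,1). \tag{2.4}$$

> **Algorithm 1: Instrument-corrected prediction**
>
> **Input:** the sample, a pilot $\hat\theta_0=(\hat g_0,\hat\gamma_0)$, a test point $x$, and $\alpha$.
> 1. Split the sample into $m$ folds. Start with $\tilde F_u$ uniform and $\tilde\gamma=\hat\gamma_0$.
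> 2. Update $(\tilde F,\tilde\gamma)$ once on each fold, always with $\tilde g=\hat g_0$.
>
> **Output:** the set (2.4).

### 2.4 Debiasing the Baseline Odds

If $g$ is $s$-Hölder, a smoother with very few points per cube has bias close to $n^{-s/d}$, although it is noisy. We remove the effect of the noise by estimating the terms of a Taylor expansion from independent folds. This device comes from smooth functional estimation (Nemirovski, 2000; Koltchinskii and Li, 2023).

Let $\mu(u)=\mathbb P(\delta=1\mid U=u)$. When $\theta(u)\in\Theta$, we have $\mu\in[2c_1,1-2c_1]$ for a known $c_1>0$. For $a\in I=[c_1,1-c_1]$, let $\Lambda(a;F,\gamma)$ be the unique $g>0$ that solves $\int\{1+gq(y,\gamma)\}^{-1}dF=a$. Let $\Xi_i(a)$ be the pair $(\xi_i,\zeta_i)$ computed with $\tilde g=\Lambda\{a;\tilde F_{U_i},\tilde\gamma(U_i)\}$.

On $N+1$ further folds, regress $\delta$ on $U$ with the smoother of side $r\asymp n^{-(1-\iota)/d}$ and order $\min(s,\beta)$. Call the fits $\hat\mu_0,\dots,\hat\mu_N$, and clip $\hat\mu_0$ to $I$. A *debiased update* replaces $(\xi_i,\zeta_i)$ by
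$$\Xi_i^*=\sum_{j=0}^N\frac{\Xi_i^{(j)}\{\hat\mu_0(U_i)\}}{j!}\prod_{\nu=1}^j\{\hat\mu_\nu(U_i)-\hat\mu_0(U_i)\}. \tag{2.5}$$

> **Algorithm 2: Debiased instrument-corrected prediction**
>
> **Input:** as in Algorithm 1, with constants $\iota,N,J$ chosen as in Section S3.
> 1. Perform the first update of Algorithm 1.
> 2. Perform $J$ debiased updates, each on $N+2$ fresh folds.
>
> **Output:** the set (2.4).

In both algorithms the folds have equal sizes, and their number does not depend on $n$.

## 3. Theoretical Results

The Hölder norm of order $a$ controls the derivatives of order less than $a$ and the Hölder seminorm, with exponent $a+1-\lceil a\rceil$, of the highest of them.

**Assumption 1.** The density of $U$ and the density $f(z,y\mid u)$ take values in $[1/M,M]$, and $\theta(u)\in\Theta$ for all $u$.

**Assumption 2.** The functions $u\mapsto F_u(z,y)$ and the coordinates of $\gamma(u)$ have Hölder norm of order $\beta>0$ at most $M$.

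**Assumption 3.** For all $u$, $|\det G\{F_u,\theta(u)\}|\ge1/M$.

**Assumption 4.** For all $x$, some HPD set is a union of at most $K$ intervals.

Assumption 2 concerns the complete data, including the law of $Z$ given $U$. It does not restrict $g$, so the respondents' distribution may be very irregular in $u$. Some regularity is needed for conditional coverage even without missing data (Lei and Wasserman, 2014). Assumption 3 says that all $L$ levels are relevant.

**Remark 1 (Rank condition).** Let $q=e^{\gamma y}$ with $\gamma\ne0$, and let $f(z,y\mid u)$ be strictly totally positive in $(z,y)$. A truncated normal location family with location increasing in $z$ is an example. Then $\det G\ne0$ if $L$ is even, or if $\rho<1/2$ on $[0,1]$; see Section S7. For $m\ge3$, Assumption 3 excludes the ignorable case $\gamma=0$.

**Definition 1.** Fix constants $A_p\ge1$ for $p\ge2$, and write $\|\cdot\|_p=(\mathbb E|\cdot|^p)^{1/p}$. A $\Theta$-valued pilot $\hat\theta_0$, independent of the sample, has *accuracy $\eta$* if $\sup_u\|\hat\theta_0(u)-\theta(u)\|_p\le A_p\eta$ for all $p\ge2$.

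Any pilot with uniform error at most $\eta$ qualifies. Let $\mathcal P(\eta)$ be the class of pairs consisting of a law that satisfies (2.1) and Assumptions 1–4, and a pilot of accuracy $\eta$. Let $\mathcal P(\eta,s)$ be the subclass in which $g$ has Hölder norm of order $s$ at most $M$. Define
$$\mathcal R_n(\mathcal Q)=\inf_{\widehat C}\ \sup_{\mathcal Q}\ \sup_x\ \mathbb E\,\mathcal L\{\widehat C(x);x\},\qquad b=\frac{\beta}{2\beta+d},\qquad\varepsilon_n=n^{-b}.$$
The infimum is over all procedures, possibly randomized, that use the sample and the pilot. Constants $c,C$ never depend on $n$ or $\eta$, and all statements are for $n$ larger than such a constant.

**Theorem 1.** *Under Assumptions 1–4, with a pilot of accuracy $\eta\le1$, Algorithm 1 satisfies*
$$\sup_x\mathbb E\Big[\big|\mathbb P\{Y_{n+1}\in\widehat C(x)\mid X_{n+1}=x,\widehat C\}-(1-\alpha)\big|+\big||\widehat C(x)|-\ell^*(x)\big|\Big]\le C(\varepsilon_n+\eta^m).$$

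The algorithm does not need to know $\eta$. For example, take $d=10$, $\beta=2$, an exponential tilt and three instrument levels. A first-order bound gives the rate $n^{-1/7}$ only if $\eta\lesssim n^{-1/7}$, and a second-order bound only if $\eta\lesssim n^{-1/14}$. Theorem 1 requires $\eta\lesssim n^{-1/21}$.

The lower bounds use one condition on the known function $q$.

**Assumption 5.** For some $\theta_0=(g_0,\gamma_0)$, the function $q(\cdot,\gamma_0)$ is strictly monotone, and $\rho(\cdot;\theta_0)^m$ and the coordinates of $\psi(\cdot;\theta_0)$ are linearly independent.

This holds for $q=e^{\gamma y}$ and any $\gamma_0\ne0$, because $y$ is not a polynomial in the logistic function $\rho(y;\theta_0)$.

**Theorem 2.** *Suppose that Assumption 5 holds and $M$ is sufficiently large. Then, uniformly in $\eta\in(0,1]$,*
$$\mathcal R_n\{\mathcal P(\eta)\}\asymp n^{-\beta/(2\beta+d)}+\eta^{L+1-l}.$$
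*The lower bound remains true when $U$ is known to be uniform and $\gamma$ is known to be constant. Its first term is a lower bound even if every response is observed.*

Theorem 2 applies in particular to the constant-tilt model of Yi et al. (2026). We next ask when smoothness of $g$ can make up for a poor pilot.

**Theorem 3.** *Let $\kappa,s>0$.*

*(a) If $\kappa\ge b/m$ or $s>bd/m$, then $\mathcal R_n\{\mathcal P(n^{-\kappa},s)\}\le Cn^{-b}$. Algorithm 1 attains this bound in the first case, and Algorithm 2 in the second.*

*(b) Suppose that Assumption 5 holds and $M$ is sufficiently large. If $\kappa<b/m$ and $s<bd/m$, then $\mathcal R_n\{\mathcal P(n^{-\kappa},s)\}\ge cn^{-b+\iota}$ for some $\iota>0$.*

When $l\ge1$, part (b) uses the freedom of $\gamma$ to vary smoothly with $u$.

The same construction estimates the population coverage of a given prediction band, including the nonrespondents. Call a measurable map $x\mapsto B(x)$ a *band* if each $B(x)$ is a union of at most $K$ intervals.

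**Theorem 4.** *Let $\kappa,s>0$ and $\beta\ge(m-1)d/2$.*

*(a) If $\kappa\ge1/(2m)$ or $s>d/(2m)$, then for every fixed band $B$ there is an estimator $\widehat T$ such that*
$$\sup_{\mathcal P(n^{-\kappa},s)}\mathbb E\big|\widehat T-\mathbb P\{Y\in B(X)\}\big|\le Cn^{-1/2},$$
*with $C$ independent of $B$.*

*(b) Suppose that Assumption 5 holds and $M$ is sufficiently large. If $\kappa<1/(2m)$ and $s<d/(2m)$, there are $\iota>0$ and a constant band $B=[0,y_1]$ for which every estimator has worst-case error at least $cn^{-1/2+\iota}$. This remains true when $\gamma$ is known to be constant.*

Taking $B=[0,y]$ in part (a) gives the distribution function of $Y$. Integrating over $y$ gives its mean at the same rate.

**Remark 2 (Existence of a pilot).** Above the smoothness thresholds, any polynomial accuracy is enough. Such a pilot can be computed on one extra fold if the instrument identifies $\theta$ globally, in the sense that
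$$\big|\mathbb E[\mathbf 1_Z\{\delta w(Y;\theta')-1\}\mid U=u]\big|\ge|\theta'-\theta(u)|/M\quad\text{for all }\theta'\in\Theta\text{ and all }u. \tag{3.1}$$
Section S7 gives the construction.

## 4. Discussion

Levels of an instrument beyond those needed for identification are usually viewed as a source of efficiency or of specification tests. Under Assumptions 1–5 they also change the rate, and each one removes one more power of the propensity error.

Our guarantees are rates over a smoothness class. They are not exact distribution-free coverage statements, and they still require the tilt family and the exclusion restriction to be correct. The constants grow when $G$ is poorly conditioned, which is to be expected for large $L$ or nearly ignorable missingness. The tuning uses the smoothness indices, and we have not studied numerical performance.

Three questions remain open here: the behavior exactly at the smoothness thresholds, the minimax exponents below them, and whether the threshold of Theorem 3 falls when an unknown tilt is assumed constant.

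## Supplementary Materials

### S1. Preliminaries

For a random function $V(u)$, write $V\prec\tau$ if $\sup_u\|V(u)\|_p\le C_p\tau$ for every $p\ge2$, uniformly over the class. By Hölder's inequality, $V\prec\tau$ and $V'\prec\tau'$ imply $VV'\prec\tau\tau'$.

Every smoother has $k_h\ge n^c$. By Chernoff's bound, the probability that some cube has too few observations is smaller than any power of $n$. All outputs are bounded, so we may ignore this event and argue as if each fold were extended until every cube is filled. The points used in a cube are then i.i.d. from the law conditioned on that cube, and different cubes are independent. By Hoeffding's inequality, the Gram condition fails in a given cube with probability at most $Ce^{-ck_h}$. When it holds, the smoother reproduces polynomials of degree below its order.

For a signed measure $V$ and $\varphi\in C^1[0,1]$, integration by parts gives
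$$|\varphi V|_\infty\le(\sup|\varphi|+\sup|\varphi'|)\,|V|_\infty. \tag{S.1}$$

The density of $Y$ given $X$ lies in $[M^{-2},M^2]$. Write $P_x(A)=\mathbb P(Y\in A\mid X=x)$. Enlarging or shrinking $A$ until its probability is $1-\alpha$ shows that
$$\ell^*(x)-|A|\le M^2\{1-\alpha-P_x(A)\}_+,\qquad P_x(A)-(1-\alpha)\le M^2\{|A|-\ell^*(x)\}_+.$$
Consequently,
$$|P_x(A)-(1-\alpha)|+\big||A|-\ell^*(x)\big|\le C\mathcal L(A;x). \tag{S.2}$$

**Lemma 1.** *Fix $u$, a probability law $\tilde F$, and $\tilde\theta$ in a fixed compact subset of $(0,\infty)\times\mathbb R^l$. Put*
$$D=1-g(u)/\tilde g,\qquad\Delta=\tilde\gamma-\gamma(u),\qquad e=|\tilde F-F_u|_\infty+|\Delta|.$$
*Under Assumptions 1 and 3, both $\zeta$ and the total variation of $\xi$ are bounded, and*
$$|\mathbb E(\xi\mid U=u)-F_u|_\infty+|\mathbb E(\zeta\mid U=u)-\gamma(u)|\le C\{|D|^m+e(|D|+|\Delta|)\}.$$

*Proof.* Boundedness holds because $w$, $\psi$ and $G^\dagger$ are bounded. Put $\tau=|D|+|\Delta|$, and let a tilde denote evaluation at $\tilde\theta$. By (2.1),
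$$\mathbb E(\delta\tilde w\mid Z,Y=y,U=u)=\frac{\tilde w(y)}{w(y)}=\frac1{1-\tilde\rho(y)S(y)},\qquad S(y)=1-(1-D)\frac{q(y,\tilde\gamma-\Delta)}{q(y,\tilde\gamma)}. \tag{S.3}$$
Thus $\tilde w/w-1=O(\tau)$, and both biases are always $O(\tau)$. This proves the claim when $e$ or $|D|$ exceeds a fixed small constant.

Otherwise, (S.1) and Assumption 3 give $|\det G(\tilde F,\tilde\theta)|\ge1/(2M)$, so $G(\tilde F,\tilde\theta)^\dagger$ is the true inverse. Uniformly in $y$,
$$S=D+\Delta^\top\nabla_\gamma\log q(y,\tilde\gamma)+O(|\Delta|\tau),\qquad S^k=D^k+O(|\Delta|\tau)\quad(2\le k\le m).$$
Insert these expansions in the identity $\tilde w/w-1=\sum_{k=1}^{m-1}(\tilde\rho S)^k+(\tilde\rho S)^m\tilde w/w$. With $\lambda=(D,\dots,D^{m-1},\Delta^\top)^\top=O(\tau)$ and $R=|D|^m+e\tau$, this gives
$$\tilde w/w-1=\lambda^\top\tilde\psi+O(R).$$
Therefore, by (S.1),
$$\mathbb E(\hat\lambda\mid U=u)=G(\tilde F,\tilde\theta)^{-1}\{G(F_u,\tilde\theta)\lambda+O(R)\}=\lambda+O(R).$$
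The last $l$ coordinates give the claim for $\zeta$. For $\xi$, in the norm $|\cdot|_\infty$,
$$\mathbb E(\xi\mid U=u)-F_u=\lambda^\top\tilde\psi\,(F_u-\tilde F)+O(R)=O(R).\qquad\square$$

**Lemma 2.** *Let $V_i$ be finitely many independent random signed measures on $\{1,\dots,L\}\times[0,1]$, with total variations $T_i$. For $p\ge2$,*
$$\Big\|\,\big|\textstyle\sum_i(V_i-\mathbb EV_i)\big|_\infty\Big\|_p\le C_p\big(\textstyle\sum_i\|T_i\|_p^2\big)^{1/2}.$$

*Proof.* It suffices to treat one value of $z$. Given $V_i$, draw $Y_i'$ from its normalized variation measure. Let $S_i$ be the mass of that variation measure times the sign of $V_i$ at $Y_i'$. Then $|S_i|\le T_i$ and $V_i(z,y)=\mathbb E\{S_i\mathbb I(Y_i'\le y)\mid V_i\}$.

By Jensen's inequality and symmetrization, the norm is at most $2\|\sup_y|\sum_i\sigma_iS_i\mathbb I(Y_i'\le y)|\|_p$, where the $\sigma_i$ are independent random signs. Given all $(S_i,Y_i')$, the supremum is at most the largest absolute partial sum in the order of the $Y_i'$. The inequalities of Doob and Khintchine bound its norm by $C_p\|(\sum_iS_i^2)^{1/2}\|_p$. Minkowski's inequality finishes the proof. $\square$

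Lemma 2 also covers scalars, viewed as point masses.

### S2. Proof of Theorem 1

Consider an update whose inputs are independent of its fold. Let $e(u)=|\tilde F_u-F_u|_\infty+|\tilde\gamma(u)-\gamma(u)|$, and let $e^+$ be the same error for the output. We claim that
$$e\prec E,\quad|\tilde g-g|\prec E_g,\quad|\tilde\gamma-\gamma|\prec E_\gamma\quad\Longrightarrow\quad e^+\prec\varepsilon_n+E_g^m+E(E_g+E_\gamma). \tag{S.4}$$

Let $\bar\xi_i$ be the mean of $\xi_i$ given $U_i$ and the inputs. Then
$$\sum_iW_i\xi_i-F_u=\sum_iW_i(\xi_i-\bar\xi_i)+\sum_iW_i(\bar\xi_i-F_{U_i})+\Big(\sum_iW_iF_{U_i}-F_u\Big). \tag{S.5}$$
We bound the three terms in the norm $|\cdot|_\infty$.

- Lemma 2, applied given the design and the inputs, shows that the first is $\prec k_h^{-1/2}\asymp\varepsilon_n$.
- Each $U_i$ is independent of the inputs. Lemma 1 and Minkowski's inequality show that the second is $\prec E_g^m+E(E_g+E_\gamma)$.
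- Polynomial reproduction and Assumption 2 show that the third is $\prec h^\beta\asymp\varepsilon_n$.

The same argument applies to $\zeta$. Clipping and taking running maxima do not increase the errors. Normalization multiplies the error by at most $L+1$, because the total mass differs from one by at most $L$ times that error. This proves (S.4).

Let $e_j$ be the error after $j$ updates of Algorithm 1. Taking $E=1$ and $E_g=E_\gamma=\eta$ gives $e_1\prec\varepsilon_n+\eta$. If $e_j\prec\varepsilon_n+\eta^j$ with $1\le j<m$, then
$$e_{j+1}\prec\varepsilon_n+\eta^m+(\varepsilon_n+\eta^j)(\eta+\varepsilon_n+\eta^j)\le C(\varepsilon_n+\eta^{j+1}).$$
Hence $e_m\prec\varepsilon_n+\eta^m$.

Finally, let $e=|\widehat F_u-F_u|_\infty$. For any union $A$ of at most $K$ intervals, the quantity $F(\{z\}\times A)-(1-\alpha)F(z,1)$ changes by at most $(2K+1)e$ when $F_u$ is replaced by $\widehat F_u$. The undercoverage of $\widehat C(x)$ is therefore at most $M(2K+1)e$.

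Enlarge the intervals of an HPD set until its measure has grown by $M(2K+1)e$, or until it equals $[0,1]$. Round the endpoints outward to the grid. The resulting set satisfies (2.4), so $|\widehat C(x)|\le\ell^*(x)+M(2K+1)e+2K/n$. Thus
$$\mathcal L\{\widehat C(x);x\}\le C(e+1/n). \tag{S.6}$$
The theorem follows from (S.2). $\square$

### S3. Proofs of Theorems 3(a) and 4(a)

**Theorem 3(a).** The case $\kappa\ge b/m$ follows from Theorem 1. Suppose that $s>bd/m$. Since $\beta>bd/m$, we may replace $s$ by $\min(s,\beta)$. Choose $\iota>0$ so small that
$$(1-\iota)s/d\ge b/m,\qquad\iota\le2b/m,\qquad(1-\iota)/d>1/(2\beta+d),$$
and choose $N$ with $\iota(N+1)\ge1$. Then $k_r\asymp n^\iota$, $r\le h$, and $r^s\lesssim n^{-b/m}\lesssim k_r^{-1/2}$.

*Step 1: the response rate.* Integration by parts gives
$$\mu(u)=\sum_z\Big[\frac{F_u(z,1)}{w\{1;\theta(u)\}}-\int_0^1F_u(z,y)\,\partial_y\frac1{w\{y;\theta(u)\}}\,dy\Big].$$
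Hence $\mu$ has bounded Hölder norm of order $s$. Put $\bar\mu=\mathbb E\hat\mu_1$. Polynomial reproduction gives $|\bar\mu-\mu|\le Cr^s$, so $\bar\mu$ takes values in $I$.

On a cube $Q$ of side $r$, the noise in the fit is bounded by a constant times the norm of an average of $k_r$ independent, bounded, centered vectors. The fits are bounded, and for $0\le\nu\le N$,
$$\big\|\sup_Q|\hat\mu_\nu-\bar\mu|\big\|_p\le C_p(k_r^{-1/2}+r^s)\le C_p'k_r^{-1/2}. \tag{S.7}$$

The function $q$ is bounded above and below on the relevant compact set. Thus $\Lambda$ stays in a compact subset of $(0,\infty)$, on which the $g$-derivative of its defining integral is bounded away from zero. It follows that each derivative of $a\mapsto\Xi_i(a)$ is uniformly bounded on $I$, in total variation for the measure component. By (S.1), it also follows that
$$\bar g(u):=\Lambda\{\bar\mu(u);\tilde F_u,\tilde\gamma(u)\}\quad\text{satisfies}\quad|\bar g(u)-g(u)|\le C\{r^s+e(u)\}. \tag{S.8}$$

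*Step 2: reduction to an ordinary update.* We show that
$$\sum_iW_i\big[\Xi_i^*-\Xi_i\{\bar\mu(U_i)\}\big]\prec k_h^{-1/2}. \tag{S.9}$$
Replace $\hat\mu_1,\dots,\hat\mu_N$ by $\bar\mu$ in (2.5). The result is the Taylor polynomial of $\Xi_i$ at $\hat\mu_0(U_i)$, evaluated at $\bar\mu(U_i)$. By (S.7), the Taylor remainders contribute $\prec k_r^{-(N+1)/2}\lesssim n^{-1/2}$.

By telescoping the products, the change caused by this replacement is a sum over $\nu=1,\dots,N$ of terms
$$\sum_iW_i\,V_{i\nu}\,(\hat\mu_\nu-\bar\mu)(U_i).$$
Here $V_{i\nu}$ has bounded total variation and does not depend on the fold used for $\hat\mu_\nu$.

Condition on everything except that fold, and group the sum by cubes $Q$ of side $r$. The groups are independent and centered. Let $n_Q$ be the number of the $k_h$ points $U_i$ that lie in $Q$. By Lemma 2 and (S.7), the conditional $p$-norm is at most
$$C_p\,k_h^{-1}k_r^{-1/2}\Big(\sum_Qn_Q^2\Big)^{1/2}.$$
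At most $C(h/r)^d\asymp k_h/k_r$ cubes contribute. Each $n_Q$ is binomial with mean at most $Ck_r$, so $\|n_Q\|_p\le C_pk_r$. The unconditional norm is therefore at most $C_pk_h^{-1/2}$. This proves (S.9).

*Step 3: iteration.* The sum $\sum_iW_i\Xi_i\{\bar\mu(U_i)\}$ is the fit of an ordinary update with $\tilde g=\bar g$, and $\bar g$ is independent of the main fold. Since $m\ge2$, the proof of (S.4), together with (S.8) and (S.9), shows that a debiased update satisfies
$$e\prec E\le C\quad\Longrightarrow\quad e^+\prec\varepsilon_n+E(n^{-b/m}+E).$$
Put $\kappa'=\min(\kappa,b/m)$. The first update gives $e\prec n^{-\kappa'}$. After $j$ debiased updates, $e\prec\varepsilon_n+n^{-(j+1)\kappa'}$. Take $J=\lceil b/\kappa'\rceil$ and apply (S.6). $\square$

**Theorem 4(a).** Since $b<1/2$, the preceding proofs provide $(\tilde F,\tilde\gamma)$ with $e\prec\varepsilon_n$, using half of the sample. Put $B_u=\{(z,y):y\in B(z,u)\}$. On fresh folds, let $\widehat T$ be the plain average of $\xi_i(B_{U_i})$, where $\xi_i$ is computed as follows.

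- If $\kappa\ge1/(2m)$, use (2.3) with $\tilde g=\hat g_0$.
- Otherwise use (2.5). Since $\min(s,\beta)>d/(2m)$, we can choose $\iota$ so that, in addition, $r^{\min(s,\beta)}\lesssim n^{-1/(2m)}$.

Apply the proofs of (S.4) and (S.9) to these scalars, with $h=1$ and equal weights. Note that $|V(B_u)|\le2KL|V|_\infty$ for every signed measure $V$. The third term of (S.5) is now a centered average of the bounded variables $F_{U_i}(B_{U_i})$. We obtain
$$\mathbb E\big|\widehat T-\mathbb P\{Y\in B(X)\}\big|\le C\{n^{-1/2}+\varepsilon_n(n^{-1/(2m)}+\varepsilon_n)\}.$$
The condition $\beta\ge(m-1)d/2$ means that $b\ge(m-1)/(2m)\ge1/4$. The right side is therefore $O(n^{-1/2})$. $\square$

### S4. A Reference Law for the Lower Bounds

A subscript $0$ on $w$, $\rho$ or $\psi$ denotes evaluation at the $\theta_0$ of Assumption 5. Put
$$\Psi=\big(\rho_0,\dots,\rho_0^m,\ \rho_0\nabla_\gamma\log q(\cdot,\gamma_0)^\top\big)^\top\in\mathbb R^{L+1}.$$

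**Lemma 3.** *There are a positive smooth density $f_0(z,y)$ with $\partial_yf_0<0$, and a function $v=(v_1,\dots,v_m,v_\gamma^\top)\Psi$, with the following properties. The matrix $G_0=G(f_0,\theta_0)$ is invertible, and*
$$\int_0^1v(y)f_0(z,y)\,dy=0\ \text{ for all }z,\qquad\int_0^{y_0}v(y)f_0(1,y)\,dy>0,$$
*where $[0,y_0]$ is the HPD set for $z=1$.*

*Proof.* Before normalization, take $f_0(1,y)=2-y$. This determines $y_0\in(0,1)$. Let $\mathbf a$ and $\mathbf a'$ be the integrals of $\Psi f_0(1,\cdot)$ over $[0,y_0]$ and $[y_0,1]$. Since $\rho_0$ is strictly monotone, the ratio of the second coordinate to the first differs between these vectors. They are therefore linearly independent.

For $z\ge2$, take $f_0(z,y)=2-y+\mathbf c_z^\top\Psi(y)$ with $\mathbf c_z$ small. By Assumption 5, $\mathbf a_z=\int\Psi f_0(z,\cdot)$ ranges over an open subset of $\mathbb R^{L+1}$. The determinant $\det(\mathbf a,\mathbf a',\mathbf a_2,\dots,\mathbf a_L)$ is a nonzero polynomial in $(\mathbf a_z)$. So is $\det G_0$, because its first row is nonzero. Choose the $\mathbf c_z$ so that neither vanishes.

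Choose the coefficient vector of $v$ to have inner products $1,-1,0,\dots,0$ with $\mathbf a,\mathbf a',\mathbf a_2,\dots,\mathbf a_L$. Finally, normalize $f_0$. $\square$

In all constructions below, $U$ is uniform and the pilot is the constant $\theta_0$. The densities are close to $f_0$ in $C^1$ as functions of $y$, and $\theta(u)$ is close to $\theta_0$. In particular, the densities decrease in $y$, so their HPD sets are intervals. Assumptions 1, 3 and 4 thus hold once $M$ is large.

We use Le Cam's method in the following form. Suppose that a real parameter is constant under each of two priors, and that the two mixture laws of the sample are within total variation distance $1/2$. Then every estimator has worst-case mean absolute error at least one quarter of the difference between the two values.

Suppose that, at some $u_0$, the first prior has density $f_0$. Suppose that the second has the same $Z$-marginal and density
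$$f_1=f_0\{1+tv+O(t\eta)\}, \tag{S.10}$$
with $t,\eta>0$ small. Under $f_1$, the set $[0,y_0]$ has conditional probability at least $1-\alpha+ct$ given $z=1$. The two values of $\ell^*(1,u_0)$ therefore differ by at least $c't$. View $|\widehat C(1,u_0)|$ as an estimator of $\ell^*(1,u_0)$. By (S.2),
$$\text{(S.10) and total variation at most }1/2\quad\Longrightarrow\quad\mathcal R_n\ge c''t. \tag{S.11}$$

We also need one expansion. For $\theta=(g_0(1-D),\gamma_0-\Delta)$, put $H(y;D,\Delta)=w_0(y)/w(y;\theta)$. By (S.3), for small $D$ and $\Delta$,
$$H=\sum_{k=0}^mD^k\rho_0^k+\Delta^\top\rho_0\nabla_\gamma\log q(\cdot,\gamma_0)+O\{|D|^{m+1}+|\Delta|(|D|+|\Delta|)\}.$$
Let $D_0,D_1$ be random variables bounded by $C\eta$, put $x_k=\mathbb ED_1^k-\mathbb ED_0^k$, and let $|\Delta|\le C\eta^m$. Then, uniformly in $y$,
$$\mathbb EH(y;D_1,\Delta)-\mathbb EH(y;D_0,0)=(x_1,\dots,x_m,\Delta^\top)\Psi(y)+O(\eta^{m+1}). \tag{S.12}$$
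Both expectations are $1+O(\eta)$ in $C^1[0,1]$.

Let $\pi_0$ be the uniform law on $\{0,1/m,\dots,1\}$. The Vandermonde matrix is invertible, so every small perturbation of its first $m$ moments is realized by a unique law on the same points. That law depends continuously on the perturbation. The same holds for cumulants, which are in triangular polynomial correspondence with moments.

Finally, let $\phi(u)=\prod_j\exp\{1-1/(1-u_j^2)\}$ on $(-1,1)^d$ and $\phi=0$ elsewhere. Let $u_0$ be the center of $[0,1]^d$.

### S5. Proof of Theorem 2

The upper bound is Theorem 1.

*The term $\varepsilon_n$.* Keep $\theta=\theta_0$. Compare $f_0$ with $f_0[1+t\phi\{(u-u_0)/h\}v]$, where $h=\varepsilon_n^{1/\beta}$ and $t=c\varepsilon_n$. Both satisfy Assumption 2. The squared Hellinger distance between the two laws of the complete sample is at most $Cnh^dt^2=Cc^2$. For small $c$, (S.11) applies.

*The term $\eta^m$.* After rescaling $\eta$ by a constant, it suffices to treat small $\eta$ and to construct laws with $|\theta-\theta_0|\le C\eta$. Put $t=c_2\eta^m$, with $c_2$ a small constant.

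Let $D_0=\eta V$ with $V\sim\pi_0$. For $\lambda$ in the closed unit ball of $\mathbb R^L$, define $x_1,\dots,x_m$ and $\Delta_\lambda$ by
$$(x_1,\dots,x_m,\Delta_\lambda^\top)\Psi=-t(v+\lambda^\top\psi_0).$$
Let $D_\lambda=\eta V_\lambda$, where the $k$th moment of $V_\lambda$ exceeds that of $\pi_0$ by $x_k/\eta^k$ for $k\le m$. This law exists because $|x_k|/\eta^k\le Cc_2$.

Write $\bar H=\mathbb EH(\cdot\,;\eta V,0)$ and $\bar H_\lambda=\mathbb EH(\cdot\,;\eta V_\lambda,\Delta_\lambda)$. By (S.12),
$$f^\lambda:=f_0\bar H/\bar H_\lambda=f_0\{1+t(v+\lambda^\top\psi_0)+O(t\eta)\}.$$
By Lemma 3, the continuous map
$$\Phi(\lambda)=t^{-1}\sum_z\mathbf 1_z\int(f^\lambda-f_0)(z,y)\,dy$$
equals $G_0\lambda+O(\eta)$. Hence $\lambda\mapsto\lambda-G_0^{-1}\Phi(\lambda)$ sends the unit ball into a ball of radius $O(\eta)$. Brouwer's theorem gives $\lambda^*=O(\eta)$ with $\Phi(\lambda^*)=0$. Thus $f_1=f^{\lambda^*}$ is a density, has the same $Z$-marginal as $f_0$, and satisfies (S.10).

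Divide $[0,1]^d$ into $T$ equal cubes. On each cube set $g=g_0(1-D)$, with $D$ drawn independently across cubes.

- The first prior uses the law of $\eta V$, the tilt $\gamma_0$ and the density $f_0$.
- The second uses the law of $\eta V_{\lambda^*}$, the tilt $\gamma_0-\Delta_{\lambda^*}$ and the density $f_1$.

The densities and tilts are constant in $u$, so Assumption 2 holds.

After averaging over $D$, the respondent subdensities are $f_0\bar H/w_0$ and $f_1\bar H_{\lambda^*}/w_0$, which are equal. The $Z$-marginals agree, so the probabilities of $\{Z=z,\delta=0\}$ agree too. The two mixture laws therefore coincide whenever $U_1,\dots,U_n$ lie in different cubes. Their total variation distance is at most $n^2/T$. Take $T\ge2n^2$ and apply (S.11). $\square$

### S6. Proofs of Theorems 3(b) and 4(b)

Let $b'=b$ for Theorem 3 and $b'=1/2$ for Theorem 4, so that $\max(\kappa,s/d)<b'/m$. Put
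$$\eta=n^{-(b'-\iota)/m},\qquad t=c_2\eta^m,\qquad r=\eta^{1/s}.$$
For Theorem 3, take $h=\eta^{m/\beta}$ and $\omega(u)=\phi\{(u-u_0)/h\}$. For Theorem 4, take $h=1$ and $\omega\equiv1$.

Since $s<b'd/m$ and $h\ge n^{-1/(2\beta+d)}$, there is $c_3>0$ such that, for all sufficiently small $\iota>0$,
$$nh^dt^2\asymp n^{\iota/b'},\qquad\max(\eta,\ r/h,\ nr^d)\le n^{-c_3},\qquad\eta=o(n^{-\kappa}). \tag{S.13}$$
Fix such an $\iota$ with $\iota<b'c_3$.

*Step 1: the priors.* We need a smooth random field that oscillates on the scale $r$, but whose change in moments between the two priors varies only on the scale $h$. For $j\in\mathbb Z^d$, put
$$\chi_j(u)=\frac{\phi(u/r-j)}{\sum_{j'}\phi(u/r-j')}.$$
These functions sum to one, at most $2^d$ of them are nonzero at any point, and all their positive powers are smooth. With independent coefficients $V_{kj}\in[0,1]$, set
$$g=g_0(1-D),\qquad D(u)=\eta\sum_{k=1}^m\sum_jV_{kj}\,\chi_j(u)^{1/k}.$$
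Then $|D|\le C\eta$, and the Hölder norm of $D$ of order $s$ is at most $C\eta r^{-s}=C$.

Under the first prior, $V_{kj}\sim\pi_0$, the tilt is $\gamma_0$, and the density is $f_0$.

Under the second prior, $V_{kj}$ has the same first $m$ cumulants as $\pi_0$, except that its $k$th cumulant is decreased by $tv_k\omega(rj)/\eta^k$. This is possible for small $c_2$. The tilt and the density are
$$\gamma(u)=\gamma_0+t\omega(u)v_\gamma,\qquad f_1(z,y\mid u)=f_0(z,y)\{1+t\omega(u)v(y)\}.$$
Since $th^{-\beta}\le c_2$, Assumption 2 holds. For large $M$, both priors are supported on $\mathcal P(n^{-\kappa},s)$.

*Step 2: one observation.* Cumulants add over independent variables. For $k\le m$, the $k$th cumulant of $D(u)$ therefore changes between the priors by
$$-tv_k\sum_j\omega(rj)\chi_j(u)=-tv_k\omega(u)+O(tr/h).$$
The $k$th moment is the $k$th cumulant plus a combination of products of at least two lower cumulants. Each of these cumulants is $O(\eta)$ and changes by $O(t)$. Hence the $k$th moment changes by $-tv_k\omega(u)+O\{t(\eta+r/h)\}$.

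By (S.12), $\mathbb EH$ changes by $-t\omega v+O\{t(\eta+r/h)\}$. To this order, that cancels the change in the density. The averaged respondent subdensities thus differ by $O\{t(\eta+r/h)\}$. The $Z$-marginals agree, so the same bound holds for the nonrespondent probabilities.

All these quantities are bounded away from zero. Given its covariate $U$, one observation therefore contributes squared Hellinger distance $O\{t^2(\eta+r/h)^2\}$.

*Step 3: clusters.* Join $i$ and $i'$ when the maximum-norm distance between $U_i$ and $U_{i'}$ is less than $2r$. Given the design, different connected components involve disjoint sets of coefficients $V_{kj}$. They are independent under both mixtures.

A component with more than $N_0$ points contains $N_0$ points within distance $2rN_0$ of another of its points. The probability that such a component exists is at most $C_{N_0}n(nr^d)^{N_0}$. By (S.13), this tends to zero for a large fixed $N_0$.

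Consider a component with at most $N_0$ points. Its likelihood is bounded below and is a smooth function of the values $D(U_i)$. Changing the density and the tilt alters it by $O(t)$. Expand it in the $D(U_i)$ to degree $m-1$, with remainder $O(\eta^m)=O(t)$. The joint cumulants of order $k\le m-1$ change by $\eta^kO(t/\eta^k)=O(t)$, and hence so do the joint moments. The component contributes squared Hellinger distance $O(t^2)$.

*Step 4: conclusion.* A component has the same law under both mixtures unless one of its points is within maximum-norm distance $2h$ of $u_0$. The expected number of such points is $O(nh^d)$. The expected number of them that are joined to another point is $O(nh^d\cdot nr^d)$.

Squared Hellinger distance is subadditive over products. By Jensen's inequality, the total variation distance between the mixtures is at most
$$o(1)+C\big[nh^dt^2\{(\eta+r/h)^2+nr^d\}\big]^{1/2}.$$
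This tends to zero by (S.13).

At $u_0$, the second density satisfies (S.10). Theorem 3(b) follows from (S.11), since $t\asymp n^{-b+\iota}$.

For Theorem 4(b), the function $v$ is continuous and not identically zero. There is thus a $y_1$ with $\int_0^{y_1}v(y)\sum_zf_0(z,y)\,dy\ne0$. The two values of $\mathbb P(Y\le y_1)$ differ by a constant multiple of $t\asymp n^{-1/2+\iota}$, and Le Cam's bound applies. Both tilts are constant because $\omega\equiv1$. $\square$

### S7. Proofs of the Remarks

*Remark 1.* The basic composition formula (Karlin, 1968) gives
$$\det G=\int_{y_1<\dots<y_L}\det\{f(z,y_j\mid u)\}\,\det\{\psi_k(y_j)\}\,dy_1\cdots dy_L.$$
The first determinant is positive by strict total positivity. For the second, $\psi/\rho=(1,\rho,\dots,\rho^{L-2},y)^\top$, and $y$ is a nonconstant affine function of $\operatorname{logit}\rho$. Up to a nonzero factor of fixed sign, this determinant is a divided difference of order $L-1$ of the logit function. The corresponding derivative is
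$$(L-2)!\,\{(-1)^L\rho^{1-L}+(1-\rho)^{1-L}\}.$$
It is positive for even $L$, and negative for odd $L$ when $\rho<1/2$. In either case the integrand has a fixed nonzero sign. $\square$

*Remark 2.* Use cubes of side of order $n^{-1/(2d)}$. In each cube, minimize over $\theta'\in\Theta$ the norm of the average of $\mathbf 1_Z\{\delta w(Y;\theta')-1\}$. By Lemma 2 and (S.1), this average differs from its mean by $\prec n^{-1/4}$, uniformly in $\theta'$. Within a cube, the conditional mean varies by at most $Cn^{-\min(s,\beta,1)/(2d)}$.

The conditional mean at $u$ vanishes at $\theta'=\theta(u)$. By (3.1), the error of the minimizer is at most $2M$ times the sum of the two deviations. For suitable constants $A_p$, the pilot therefore has accuracy $n^{-\kappa}$ with $\kappa=\min\{1/4,\min(s,\beta,1)/(2d)\}$. $\square$
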